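\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddp}{\mathrm{DDP}}
\newcommand{\sss}{\mathrm{SS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Second-Order Convergence Behaviour of Shooting Methods:\\
Sharp Optimality Bounds for Differential Dynamic Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single shooting and differential dynamic programming (DDP) differ in the feedback gain of their forward sweep. This gain has no effect on the linear convergence rate, and we ask which gain is best at second order. We compare all causal gains on problems that differ in the signs of the curvature of the dynamics, using either a Generalized Gauss-Newton or an exact Hessian. On average over the signs, DDP is exactly optimal. In the worst case it is not, and the largest factor it can lose is $\Theta(\min\{n_x,\log N\})$ for $n_x$ states and $N$ stages. For $n_x\ge N$, this factor equals $\frac1\pi\ln N+\bigO(1)$. Both lower bounds are attained by single shooting.
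\end{abstract}

\section{Introduction}

We consider shooting methods for the discrete optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\min_{x,u}\ \sum_{i=0}^{N-1} l_i(x_i,u_i)+l_N(x_N)
\quad\text{s.t.}\quad x_{i+1}=f_i(x_i,u_i),\quad i=0,\dots,N-1,
\end{equation}
where $x_i\in\R^{n_x}$, $u_i\in\R^{n_u}$, and $x_0$ is fixed.

Multiple shooting solves a quadratic program (QP) and accepts its solution as the next iterate. Single shooting (SS) and differential dynamic programming (DDP) solve the same QP and then restore feasibility by simulation. Single shooting simulates in open loop, whereas DDP tracks the QP solution with the Riccati gain. Baumg\"artner, Messerer and Diehl \cite{BMD} showed that, with a Generalized Gauss-Newton (GGN) Hessian, the three iterations have the same Jacobian at the solution, and hence the same linear rate.

Any other feedback gain would give this Jacobian as well. A first-order analysis therefore offers no reason to prefer the Riccati gain, and the first quantity that can tell gains apart is the second-order term of the iteration. With an exact Hessian (EH), or on a zero-residual problem, this term is the leading error. Our question is whether the forward sweep of DDP makes it as small as possible.

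For a single problem no general ranking exists, since the contributions of different stages may happen to cancel for either method (Section~\ref{sec:single}). Albersmeyer and Diehl \cite{AD} observed that comparisons of shooting methods depend on whether the curvatures of the stages reinforce or mitigate each other. We therefore consider a problem together with its $2^N$ \emph{sign variants}, in which the curvature of any set of stages is reversed. All variants have the same solution, the same QP at the solution, and the same linear rate.

\subsection{Contribution \& Outline}

Let $q_L^\eps(e)$ be the second-order term for the gain $L$, the sign pattern $\eps$ and the current error $e$. For every problem with a nondegenerate solution, every $e$ and every causal gain $L$, possibly with memory, we prove that, in the norm defined by the QP Hessian,
\begin{align}
\E_\eps\|q^\eps_\ddp(e)\|^2&\le\E_\eps\|q^\eps_L(e)\|^2,\label{eq:mean}\\
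\max_\eps\|q^\eps_\ddp(e)\|&\le\gamma\,\max_\eps\|q^\eps_L(e)\|,\label{eq:worst}
\end{align}
where
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{1+\frac{\rho_N}{2},\ 2+\sqrt{2\pi}\,n_x\Big\},\qquad
\rho_N=\frac1N\sum_{k=0}^{N-1}\frac{1}{\sin\frac{(2k+1)\pi}{2N}}=\frac2\pi\ln N+\bigO(1).
\end{equation}
No stability, controllability or conditioning constant enters. For instance, $\gamma<2.5$ for $N=20$ and $\gamma<3.7$ for $N=1000$. We also show that single shooting can beat DDP by a factor of order $\min\{n_x,\log N\}$, and by any factor below $\rho_{N-1}/2$ if $n_x\ge N$. There is no bound in the opposite direction.

Section~\ref{sec:methods} defines the methods and the sign variants. Section~\ref{sec:analysis} proves \eqref{eq:mean} and \eqref{eq:worst} and extends them to Newton's method. Section~\ref{sec:discussion} discusses the results, and Section~\ref{sec:examples} proves the lower bounds.

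\subsection{Related Work}

DDP goes back to Mayne in 1966 \cite{Mayne}, and a proof of its quadratic convergence was given in 1984 by Murray and Yakowitz \cite{MY}. Stagewise implementations of Newton's method are due to \cite{Pantoja,DB}. In 1992, Liao and Shoemaker compared the two methods by way of an intermediate algorithm \cite{LS}. Sweeps with a freely chosen gain appear in Hauser's projection operator method \cite{Hauser}. The view of DDP as a feedback correction of the QP step is used in \cite{Singh}.

In \cite{AD}, the quadratic contraction constants of multiple and single shooting are compared in a simplified setting. In \cite{Roulet}, the distance between the DDP and single shooting steps is bounded by a multiple of the squared step length. Numerical comparisons are given in \cite{Giftthaler} and, more recently, in \cite{AC}. We are not aware of an earlier bound on the ratio of the contraction constants that holds for general problems, or of an optimality result over all forward sweeps.

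In linear control, the regret of a causal controller is the squared norm of a fixed anticausal term plus a causal term, and the Riccati feedback sets the causal term to zero \cite{Sabag}. We show that the second-order term of a shooting method has the same structure. Inequality \eqref{eq:mean} is then a form of the classical $\mathcal H_2$ optimality of this feedback.

Inequality \eqref{eq:worst} concerns triangular truncation of matrices. Its logarithmic growth is classical \cite{KP}. Sharp estimates in the spectral norm were obtained by Mathias \cite{Mathias}, whose use of skew-circulant matrices we follow; see also \cite{SY}. We need a sharp estimate for a maximum over real sign vectors, which requires an additional construction. For the dependence on $n_x$, we use the fact that the gain of a system with $n$ states is at most $2n$ times its Hankel norm. This is classical for time-invariant systems \cite{Glover} and was proved for time-varying ones by Chen \cite{Chen}.

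\section{Numerical Methods and Sign Variants}\label{sec:methods}

Let $w=(x,u)$ and $w_i=(x_i,u_i)$. We denote the objective by $V(w)$ and the constraints by $F_i(w)=f_i(w_i)-x_{i+1}$. Let $(w^*,\lambda^*)$ be a KKT point near which all functions are smooth. We shift coordinates such that $w^*=0$. The current iterate then equals its error $e$, and all trajectories have $x_0=0$. We set
\[
\Lag(w)=V(w)+\sum_i(\lambda_{i+1}^*)\T F_i(w),\qquad [A_i\ B_i]=f_i'(0),\qquad C=F'(0),\qquad \Tan=\ker C.
\]

\subsection{Backward Sweep}

All methods first compute the multiple shooting iterate $\hat w=e+s$, where $s$ solves
\begin{equation}\label{eq:qp}
\min_s\ \nabla V(e)\T s+\tfrac12 s\T\bar M(e)s\quad\text{s.t.}\quad F(e)+F'(e)s=0 .
\end{equation}
The matrix $\bar M(e)$ is block diagonal, and we consider the two choices of \cite{BMD}.
\begin{itemize}
\item \emph{GGN.} The costs are $l_i=\psi_i\circ r_i$ with $\psi_i$ convex, and the blocks are $(r_i')\T\nabla^2\psi_i\,r_i'$. Convex costs correspond to $r_i=\mathrm{id}$.
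\item \emph{EH.} The blocks are $\nabla^2(l_i+\bar\lambda_{i+1}\T f_i)$ and $\nabla^2l_N$. The multiplier $\bar\lambda_{i+1}$ is the gradient of the cost-to-go of the QP at the current state of stage $i+1$. It is computed during the backward sweep.
\end{itemize}
We assume throughout that $M=\bar M(0)$ is positive definite on $\Tan$. For EH, this is the second-order sufficient condition. We write $\|w\|^2=w\T Mw$ and reserve $|\cdot|$ for the Euclidean norm. On $\Tan$, $\|\cdot\|$ is a norm. For GGN it is a seminorm on the whole space, and for EH we only measure vectors in $\Tan$.

At $e=0$, the Riccati recursion starts from $P_N=M_N$ and yields cost-to-go matrices $P_i$, gains $K_i$ and control Hessians $W_i\succ0$. They satisfy
\begin{equation}\label{eq:riccati}
w_i\T M_iw_i+(A_ix_i+B_iu_i)\T P_{i+1}(A_ix_i+B_iu_i)-x_i\T P_ix_i=|W_i^{1/2}(u_i-K_ix_i)|^2 .
\end{equation}
For $v=(v_0,\dots,v_{N-1})$, let $Zv\in\Tan$ be the linearized trajectory with controls $u_i=K_ix_i+W_i^{-1/2}v_i$, and let $x_i(v)$ be its states. Polarizing \eqref{eq:riccati} and summing over $i$ gives, for any $w$ with defects $d=-Cw$,
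\begin{equation}\label{eq:key}
(Zv)\T Mw=\sum_i v_i\T W_i^{1/2}(u_i-K_ix_i)+\sum_i x_{i+1}(v)\T P_{i+1}d_i .
\end{equation}
In particular, $Z\T MZ=I$.

\subsection{Forward Sweep}

A \emph{sweep} with gains $L=(L_{ji})_{i\le j}$ computes the next iterate $\Pi_L(e)=(x,u)$ from
\begin{equation}\label{eq:sweep}
u_j=\hat u_j+\sum_{i\le j}L_{ji}(x_i-\hat x_i),\qquad x_{j+1}=f_j(x_j,u_j).
\end{equation}
Single shooting is the case $L=0$. DDP uses the Riccati gain of \eqref{eq:qp} as $L_{jj}$ and has no other terms. The gains may depend smoothly on $e$, but only their values at $e=0$ will matter.

Let $D_Ld$ be the trajectory of $x_{j+1}=A_jx_j+B_ju_j+d_j$ with $u_j=\sum_{i\le j}L_{ji}x_i$, so that $CD_L=-I$. Let $\Delta_i$ be the matrix that maps a single disturbance $d_i$ to the vector $\big(W_j^{1/2}(u_j-K_jx_j)\big)_j$ along the resulting trajectory. By causality, the block rows $j\le i$ of $\Delta_i$ vanish. For DDP, $\Delta_i=0$.

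\subsection{Sign Variants}

Let $\phi_i(w,w')=\frac12f_i''(0)[w_i,w_i']$ be the curvature of stage $i$. For $\eps\in\{\pm1\}^N$, the \emph{sign variant} of \eqref{eq:ocp} has dynamics and stage costs
\[
f_i^\eps=f_i+(\eps_i-1)\,\phi_i(w,w),\qquad
l_i^\eps=l_i-(\eps_i-1)\,(\lambda^*_{i+1})\T\phi_i(w,w).
\]
Its curvatures are $\eps_i\phi_i$. The change in the cost keeps $\Lag$ fixed, and it vanishes if $\lambda^*=0$. For GGN, we append the added term to $r_i$ and let it enter the outer function linearly, which leaves $\bar M(e)$ unchanged.

All variants thus share $w^*$, $\lambda^*$, $\Lag$ and the QP at the solution. We write $\Pi_L^\eps$ for the iteration on variant $\eps$, where the gains at $e=0$ are the same for all $\eps$. This holds for every rule that computes the gains from the QP data. It also allows gains tuned to the given problem and to the direction $e$.

\section{Convergence Analysis}\label{sec:analysis}

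We will use matrices $Y$ with blocks $Y_{ji}\in\R^{n_u}$, $0\le i,j<N$, so that each stage contributes one column. The \emph{upper part} of $Y$ keeps the blocks with $j\le i$. We first show that passing from any sweep to DDP amounts to taking the upper part.

\begin{theorem}\label{thm:structure}
For both Hessians, $\Pi_L^\eps(e)=Je+q_L^\eps(e)+\bigO(|e|^3)$, where $J$ is independent of $L$ and $\eps$, and $q_L^\eps$ is quadratic. For each $e$,
\begin{equation}\label{eq:structure}
q_L^\eps(e)=q_\perp^\eps+Z(p+Y_L\eps),
\end{equation}
where $p$ and $Y_L$ do not depend on $\eps$, and the following holds.
\begin{enumerate}
\item[(i)] $p$ and $q_\perp^\eps$ do not depend on $L$. The vector $q_\perp^\eps$ is linear in $\eps$ and satisfies $Z\T Mq_\perp^\eps=0$. For EH, $J=0$ and $q_\perp^\eps=0$.
\item[(ii)] The upper part of $Y_L$ is $Y_\ddp$. Column $i$ of $Y_L-Y_\ddp$ is $\Delta_id_i$, where $d_i=\phi_i(Je-e,Je-e)$.
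\item[(iii)] For $j<i$, $(Y_L)_{ji}=\Gamma_j\Phi_{j+1}\cdots\Phi_{i-1}b_i$ for some $\Gamma_j\in\R^{n_u\times n_x}$, $\Phi_k\in\R^{n_x\times n_x}$ and $b_i\in\R^{n_x}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $F'(e)s$ is constant on the feasible set of \eqref{eq:qp}, the KKT conditions of the QP can be written as
\begin{equation}\label{eq:kkt}
\nabla\Lag(e)+\bar M(e)s+F'(e)\T\mu=0,\qquad F(e)+F'(e)s=0 .
\end{equation}
With $\phi^\eps=(\eps_i\phi_i)_i$, variant $\eps$ has $F(e)=Ce+\phi^\eps(e,e)+\bigO(|e|^3)$ and
\begin{equation}\label{eq:Mexp}
\bar M(e)=M+M'(e)+2\sum_i\eps_i\,\nu_i(e)\T\phi_i+\bigO(|e|^2),
\end{equation}
where the linear maps $M'$ and $\nu_i$ do not depend on $\eps$. For GGN, $\nu_i=0$. For EH, $M'(e)=\nabla^3\Lag(0)[e]$, and $\nu_i$ is the linear part of $\bar\lambda_{i+1}-\lambda^*_{i+1}$. We claim that it equals
\begin{equation}\label{eq:nu}
\nu_i(e)=P_{i+1}x_{i+1}\qquad\text{for } e=(x,u).
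\end{equation}
Indeed, $\bar\lambda_{i+1}$ is the multiplier of the initial condition of the tail QP that starts at $x_{i+1}$. By backward induction, the Hessian blocks of this QP are $M_k+\bigO(|e|)$. Write its KKT system in the unknowns $(\hat w,\lambda-\lambda^*)$. It differs from the system of the tail QP at the solution, started at $x_{i+1}$, by $\bigO(|e|)$ in the matrix and $\bigO(|e|^2)$ in the right-hand side. This proves \eqref{eq:nu}.

The system \eqref{eq:kkt} is nonsingular near $e=0$, so we can expand $s=s^{(1)}+s^{(2)}+\dots$ and $\mu=\mu^{(1)}+\mu^{(2)}+\dots$ in powers of $e$. The first-order equations are
\[
\nabla^2\Lag(0)e+Ms^{(1)}+C\T\mu^{(1)}=0,\qquad C(e+s^{(1)})=0 .
\]
They do not involve $\eps$, and we put $Je=e+s^{(1)}$. For EH, $s^{(1)}=-e$ and $\mu^{(1)}=0$. The second-order equations are
\begin{equation}\label{eq:second}
Ms^{(2)}+C\T\mu^{(2)}=g+\sum_i\eps_ig_i,\qquad Cs^{(2)}=d^\eps-\phi^\eps(Je,Je),
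\end{equation}
where $d^\eps=(\eps_id_i)_i$ and
\[
g=-\tfrac12\nabla^3\Lag(0)[e,e]-M'(e)s^{(1)},\qquad
g_i\T w=-2\nu_i\T\phi_i(s^{(1)},w)-2(\mu^{(1)}_i)\T\phi_i(e,w).
\]

The QP solution has gaps $F(\hat w)=d^\eps+\bigO(|e|^3)$. Induction over the stages in \eqref{eq:sweep} gives $\Pi_L^\eps(e)-\hat w=D_Ld^\eps+\bigO(|e|^3)$. Hence
\[
q_L^\eps=s^{(2)}+D_Ld^\eps,\qquad Cq_L^\eps=-\phi^\eps(Je,Je).
\]
The projection $I-ZZ\T M$ vanishes on $\ker C$. Therefore $q_\perp^\eps=(I-ZZ\T M)q_L^\eps$ is a fixed linear function of $\phi^\eps(Je,Je)$, and it has the properties stated in (i).

By \eqref{eq:second} and \eqref{eq:key}, $Z\T Mq_L^\eps=p+Y_L\eps$, where $p=Z\T g$ and column $y_i$ of $Y_L$ is given by
\begin{equation}\label{eq:column}
v\T y_i=g_i\T Zv+x_{i+1}(v)\T P_{i+1}d_i+v\T\Delta_id_i .
\end{equation}
The first two terms do not depend on $L$. Together they form a linear function $h_i\T(Zv)_i$ of the state and control of stage $i$, so they only involve $v_0,\dots,v_i$. The last term only involves $v_j$ with $j>i$, and it vanishes for DDP. This proves (ii). It also proves (iii), with $\Gamma_j=W_j^{-1/2}B_j\T$, $\Phi_k=(A_k+B_kK_k)\T$ and $b_i=[I\ \,K_i\T]h_i$.
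\end{proof}

The matrix $J$ is the common Jacobian of \cite{BMD}, and its spectral radius is the linear rate.

\subsection{DDP vs.\ Other Sweeps: Average Case}

\begin{theorem}\label{thm:mean}
Let $\eps$ be uniformly distributed. For both Hessians, every $e$ and every sweep $L$,
\[
\E_\eps\|q_L^\eps(e)\|^2=\E_\eps\|q_\ddp^\eps(e)\|^2+\sum_i|\Delta_id_i|^2 .
\]
For single shooting, the last term equals $\sum_{i<j}|W_j^{1/2}K_jA_{j-1}\cdots A_{i+1}d_i|^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:structure}, $\E\|q_L^\eps\|^2=\E\|q_\perp^\eps\|^2+|p|^2+\sum_i|y_i|^2$. Split each column into its upper part and $\Delta_id_i$, which occupy different rows. For single shooting, the response to $d_i$ is $u_j=0$, $x_j=A_{j-1}\cdots A_{i+1}d_i$.
\end{proof}

A sweep is thus optimal on average if and only if it responds to each gap $d_i$ exactly as DDP does.

\subsection{DDP vs.\ Other Sweeps: Worst Case}

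Let $\|Y\|_\pm=\max_{\eps\in\{\pm1\}^N}|Y\eps|$. The next two lemmas bound the effect of triangular truncation in this norm. Let $S_{ji}=1$ for $j\le i$ and $S_{ji}=-1$ for $j>i$, and let $S\circ Y$ have the blocks $S_{ji}Y_{ji}$.

\begin{lemma}\label{lem:horizon}
Every $Y$ satisfies $\|S\circ Y\|_\pm\le\rho_N\|Y\|_\pm$. Moreover, the orthogonal polar factor $O$ of $S$ has the entries
\begin{equation}\label{eq:O}
O_{ji}=\begin{cases}h(i-j),&j\le i,\\-h(j-i-1),&j>i,\end{cases}
\qquad h(t)=\frac1{N\sin\frac{(2t+1)\pi}{2N}} .
\end{equation}
\end{lemma}

\begin{proof}
The skew-circulant matrix with first row $(c_0,\dots,c_{N-1})$ has the entries $c_{i-j}$ for $j\le i$ and $-c_{N+i-j}$ for $j>i$. All such matrices share the orthogonal eigenvectors $(z^i)_i$, where $z=\mathrm e^{\iu\theta_k}$ and $\theta_k=(2k+1)\pi/N$. The eigenvalues are $\sum_tc_tz^t$.

Put $\sigma_k=\sin(\theta_k/2)$. The matrix $S$ is skew-circulant with eigenvalues $\iu\,\mathrm e^{-\iu\theta_k/2}/\sigma_k$. So $|S|=(S\T S)^{1/2}$ has eigenvalues $1/\sigma_k$ and constant diagonal $\rho_N$. The first row of $O=S|S|^{-1}$ is $\frac1N\sum_k\sin(\theta_k(t+\frac12))=h(t)$. Since $h(t)=h(N-1-t)$, we obtain \eqref{eq:O}.

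We now construct a random vector $\omega\in\{\pm1\}^N$ with $\E\,\omega\omega\T=|S|/\rho_N$. For $a\in(0,1)$, take independent signs $\zeta_0,\dots,\zeta_{N-1}$ with mean $a$, condition on $\prod_i\zeta_i=-1$, and put $\omega_i=\zeta_0\cdots\zeta_{i-1}$. Then
\[
\E\,\omega_j\omega_{j+t}=\frac{a^t-a^{N-t}}{1-a^N}.
\]
This matrix is skew-circulant. Summing the two geometric series with $z^N=-1$ gives its eigenvalues
\[
\frac{1+a^N}{1-a^N}\,\frac{1-a^2}{|1-az|^2}=\frac{\chi(\tau)}{\tau^2+\sigma_k^2},\qquad \tau=\frac{1-a}{2\sqrt a}\in(0,\infty),
\]
where $\chi(\tau)>0$ does not depend on $k$. The trace is $N$, so $1/\chi(\tau)=\frac1N\sum_k(\tau^2+\sigma_k^2)^{-1}$, which has integral $\pi\rho_N/2$ over $(0,\infty)$. We may therefore draw $\tau$ at random with density $2/(\pi\rho_N\chi(\tau))$. The eigenvalues of $\E\,\omega\omega\T$ then become
\[
\frac2{\pi\rho_N}\int_0^\infty\frac{\mathrm d\tau}{\tau^2+\sigma_k^2}=\frac1{\rho_N\sigma_k},
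\]
as required.

Let $\tilde\omega=O\omega$. Then $\E\,\tilde\omega\omega\T=S/\rho_N$, and $\E\,\tilde\omega_j^2=1$ because $O$ commutes with $|S|$. For any unit vector $v$ and any $\eps$, the vector $(\omega_i\eps_i)_i$ is again a sign vector, so
\[
v\T(S\circ Y)\eps=\rho_N\,\E\sum_{j,i}(\tilde\omega_jv_j)\T Y_{ji}(\omega_i\eps_i)
\le\rho_N\|Y\|_\pm\,\E\Big(\sum_j\tilde\omega_j^2|v_j|^2\Big)^{1/2}\le\rho_N\|Y\|_\pm .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dimension}
Let $U$ consist of the blocks of $Y$ with $j<i$, and suppose that they have the form in Theorem~\ref{thm:structure}(iii). Then $\|U\|_\pm\le\sqrt{2\pi}\,n_x\|Y\|_\pm$.
\end{lemma}

\begin{proof}
Let $\beta$ be the largest spectral norm of the corners $(U_{ji})_{j\le k<i}$. We first show that every matrix $U$ of this form satisfies
\begin{equation}\label{eq:hardy}
\|U\|_2\le2n_x\beta .
\end{equation}
This is a discrete version of \cite[Prop.~5.2]{Chen}, whose argument we include for completeness.

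By continuity, we may assume that all $\Phi_k$ are invertible. Absorbing them into the outer factors gives $U_{ji}=\Gamma_jb_i$. On $[0,2N]$, define step functions by $b=b_i$ on $[2i,2i+1)$ and $\Gamma=\Gamma_j$ on $[2j+1,2j+2)$, both zero elsewhere. For $\delta>0$, let
\[
G(t)=\delta I+\int_0^t\Gamma\T\Gamma,\qquad H(t)=\delta I+\int_t^{2N}bb\T .
\]
The eigenvalues of $HG$ are at most $\beta_\delta^2$ for all $t$, where $\beta_\delta\to\beta$ as $\delta\to0$. Let $X(t)\succ0$ be the solution of $XHX=G$, which is continuous and piecewise smooth. The matrix $HX$ has positive eigenvalues and $(HX)^2=HG$, so $2\tr(HX)\le\alpha:=2n_x\beta_\delta$. Differentiation gives the Lyapunov equation
\[
\dot XHX+XH\dot X=\Gamma\T\Gamma+Xbb\T X=:\Omega\succeq0,
\]
and hence $\dot X\succeq0$. If $\dot X$ is invertible, then $\tr(\dot X^{-1}\Omega)=2\tr(HX)$, which implies $\Omega\preceq\alpha\dot X$. Otherwise, the same follows by replacing $(\dot X,\Omega)$ with $(\dot X+\eta X,\Omega+2\eta G)$ and letting $\eta\to0$.

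For $a\in\R^N$, let $a(t)=a_i$ on $[2i,2i+1)$ and zero elsewhere, and put $y(t)=\int_t^{2N}ba$. Then
\[
\frac{\mathrm d}{\mathrm dt}\,y\T Xy\ \ge\ \frac{|\Gamma y|^2+(b\T Xy)^2}{\alpha}-2a\,b\T Xy\ \ge\ \frac{|\Gamma y|^2}\alpha-\alpha a^2 .
\]
Since $y(2N)=0$, integration yields $|Ua|^2=\int|\Gamma y|^2\le\alpha^2|a|^2$. Letting $\delta\to0$ proves \eqref{eq:hardy}.

By the little Grothendieck theorem \cite[Sec.~5]{Pisier}, there are weights $m_i\ge0$ with sum one such that
\[
|Ya|^2\le\frac\pi2\|Y\|_\pm^2\sum_im_ia_i^2\qquad\text{for all }a\in\R^N .
\]
Columns with $m_i=0$ vanish. Divide each other column $i$ of $Y$ and $U$ by $\sqrt{m_i}$, and call the results $\tilde Y$ and $\tilde U$. The corners of $\tilde U$ are submatrices of $\tilde Y$, and $\|\tilde Y\|_2\le\sqrt{\pi/2}\,\|Y\|_\pm$. Since $(\sqrt{m_i}\eps_i)_i$ is a unit vector, \eqref{eq:hardy} gives $|U\eps|\le\|\tilde U\|_2\le2n_x\sqrt{\pi/2}\,\|Y\|_\pm$.
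\end{proof}

\begin{theorem}\label{thm:worst}
For both Hessians, every $e$ and every sweep $L$, inequality \eqref{eq:worst} holds with the constant $\gamma$ in \eqref{eq:gamma}.
\end{theorem}

\begin{proof}
Let $\beta=\max_\eps\|q_L^\eps\|$, $Y=Y_L$ and $a^\eps=q_\perp^\eps+Zp$. By Theorem~\ref{thm:structure}(i), $\|a^\eps\pm ZY\eps\|=\|q_L^{\pm\eps}\|\le\beta$. The triangle inequality gives
\[
\|Y\|_\pm\le\beta,\qquad\|a^\eps+\vartheta ZY\eps\|\le\beta\quad\text{for }|\vartheta|\le1 .
\]
Now $q_\ddp^\eps=a^\eps+ZY_\ddp\eps$ and $Y_\ddp=\frac12Y+\frac12S\circ Y$. Taking $\vartheta=\frac12$ and using Lemma~\ref{lem:horizon}, we obtain $\|q^\eps_\ddp\|\le(1+\rho_N/2)\beta$.

Alternatively, split $Y_\ddp$ into its diagonal and its strictly upper part. The diagonal contributes at most $\beta$, since $\sum_i|Y_{ii}|^2\le\E_\eps|Y\eps|^2\le\beta^2$. Taking $\vartheta=0$ and using Lemma~\ref{lem:dimension}, we obtain $\|q^\eps_\ddp\|\le(2+\sqrt{2\pi}\,n_x)\beta$.
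\end{proof}

For $N\ge2$, convexity of $1/\sin$ gives $\rho_N\le 2/(N\sin\frac\pi{2N})+\frac2\pi\ln\cot\frac\pi{2N}$. This yields the numerical values in the introduction.

\subsection{DDP vs.\ Newton's Method}\label{sec:newton}

We define the worst-case contraction constant
\[
c_L=\max_\eps\ \max_{e\in\Tan,\ \|e\|=1}\|q_L^\eps(e)\| .
\]
If $J=0$, it is the smallest $c$ such that $\|\Pi_L^\eps(e)\|\le(c+o(1))\|e\|^2$ for all $\eps$ and all feasible $e\to0$. Here, $\|\cdot\|$ may be extended from $\Tan$ to a norm on the whole space in any way. Theorem~\ref{thm:worst} gives $c_\ddp\le\gamma c_L$.

So far, all EH methods have used the multipliers of DDP, as in \cite{BMD}. Newton's method instead takes them from the adjoint of its own sweep, $\bar\lambda=D_L(e)\T\nabla V(e)$, where $D_L(e)$ is built from the linearization at $e$. For $L=0$, this is the stagewise Newton method \cite{Pantoja,DB}. For gains without memory, it is a discrete-time form of the method in \cite{Hauser}. We mark the quantities of these Newton methods with a tilde.

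\begin{corollary}\label{cor:newton}
For every $L$, exact Hessian DDP satisfies $c_\ddp\le(3\gamma+2)\,\tilde c_L$. If $\eps$ is uniform and $e$ is independent of it and uniform on the unit sphere of $\Tan$, then $\E\|q_\ddp^\eps(e)\|^2\le\E\|\tilde q_L^\eps(e)\|^2$.
\end{corollary}

\begin{proof}
Since $F'(e)D_L(e)=-I$, we have $\bar\lambda-\lambda^*=D_L(e)\T\nabla\Lag(e)$. Thus \eqref{eq:Mexp} holds with $\nu(e)=D_L\T Me$. The proof of Theorem~\ref{thm:structure} gives $\tilde q_L^\eps=Z(p+\tilde Y\eps)$, with the same $p$ as for DDP and with $\tilde Y$ satisfying (iii).

Let $e=Zv$. We have $g=\frac12\nabla^3\Lag(0)[e,e]$, and the right-hand side of \eqref{eq:column} at a test vector $v'$ is $2\nu_i(e)\T\phi_i(e,Zv')+\nu_i(Zv')\T\phi_i(e,e)$. Hence $p+\tilde Y\eps$ is the gradient in $v$ of the cubic form
\begin{equation}\label{eq:cubic}
\tfrac16\nabla^3\Lag(0)[e,e,e]+\sum_i\eps_i\,\nu_i(e)\T\phi_i(e,e),\qquad
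\nu_i(e)=P_{i+1}x_{i+1}(v)+\Delta_i\T v,
\end{equation}
where the formula for $\nu_i$ follows from \eqref{eq:key}. By \eqref{eq:nu}, DDP is the case $\Delta_i=0$. Column $i$ of $\tilde Y-Y_\ddp$ is therefore $\Delta_id_i+k_i$, where $k_i\T v'=2(\Delta_i\T v)\T\phi_i(e,Zv')$. The vector $k_i$ lies in the block rows $j\le i$ and satisfies $v\T k_i=2v\T\Delta_id_i$.

With $U$ the upper part of $\tilde Y$, it follows that
\[
v\T(p+Y_\ddp\eps)=3\,v\T(p+U\eps)-2\,v\T(p+\tilde Y\eps).
\]
For $|v|=1$, the proof of Theorem~\ref{thm:worst} gives $|p+U\eps|\le\gamma\tilde c_L$, so the right-hand side is at most $(3\gamma+2)\tilde c_L$. By Banach's theorem on symmetric multilinear forms \cite{Banach}, a cubic form $\Psi$ on a Euclidean space satisfies $\max_{|v|=1}|\nabla\Psi(v)|=\max_{|v|=1}v\T\nabla\Psi(v)$. This proves the first claim.

For the second claim, note that column $i$ of $Y_\ddp$ depends only on $v_0,\dots,v_i$, whereas $k_i$ changes sign with $(v_j)_{j>i}$. The two are thus uncorrelated, and both are orthogonal to $\Delta_id_i$. So the mean squared norm of each column of $\tilde Y$ is at least that of the corresponding column of $Y_\ddp$.
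\end{proof}

\section{Further Remarks \& Discussion}\label{sec:discussion}

\subsection{Multiple Shooting \& Regret}

Suppose that $\lambda^*=0$, that the costs are convex and quadratic, and that the GGN Hessian is used. Then $J=0$ and $g=g_i=0$. By \eqref{eq:second}, $-s^{(2)}$ minimizes $\|w\|^2$ among all linearized trajectories driven by the disturbance $d^\eps$. In particular, it is $M$-orthogonal to $\Tan$, and so
\[
\|q_L^\eps\|^2=\|D_Ld^\eps\|^2-\|s^{(2)}\|^2 .
\]
To leading order, the squared error $\|s^{(2)}\|^2$ of multiple shooting is the cost of a controller that knows all gaps in advance. The squared error of DDP is the regret, in the sense of \cite{Sabag}, of the Riccati feedback against this controller. The squared error of single shooting is the regret of applying no control.

\subsection{Problem Classes}

A class of problems with given QP data and norm bounds on the derivatives of $f_i$ and $\Lag$ at the solution is closed under sign changes. On every such class, the worst contraction constant of DDP is within the factor $\gamma$ of that of the best sweep for the class.

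\subsection{Scope}

Our statements concern one full step near the solution. If the linear rate is positive, the second-order term is a correction and does not alter this rate. Multiple shooting is not a sweep in the sense of \eqref{eq:sweep}, and we do not rank it against DDP. The same applies to methods that perform a second backward sweep or adapt their gains to the curvature signs.

\section{Extremal Examples}\label{sec:examples}

\subsection{Sharpness of the Bounds}

For either Hessian, let $\gamma^*(n_x,N)$ be the smallest constant for which \eqref{eq:worst} holds for all problems, all $e$ and all sweeps. Let $\gamma^*_\sss\le\gamma^*$ be the corresponding constant for $L=0$.

\begin{theorem}\label{thm:lower}
Let $n_x,N\ge2$.
\begin{enumerate}
\item[(i)] If $n_x\ge N$, then $\gamma_\sss^*\ge\rho_{N-1}/2$.
\item[(ii)] $\gamma^*_\sss\ge(3n-2)/10$, where $n=\min\{n_x-1,\ 1+\lfloor\log_4(N-1)\rfloor\}$.
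\item[(iii)] $\sup_N\gamma^*(n_x,N)\ge2(n_x-1)$.
\end{enumerate}
The same lower bounds hold for the suprema of $c_\ddp/c_L$ with the GGN Hessian and of $c_\ddp/\tilde c_L$ with the exact Hessian. In particular, $\gamma^*$ and $\gamma^*_\sss$ are $\Theta(\min\{n_x,\log N\})$, and both equal $\frac1\pi\ln N+\bigO(1)$ for $n_x\ge N$.
\end{theorem}

\begin{proof}
We use one control and the state $x=(z,\xi)\in\R^n\times\R$, padded with zeros if $n+1<n_x$. Let $m=N-1$, $b\in\R^n$, $A=\operatorname{diag}(a_1,\dots,a_n)$ with $0\le a_k<1$, and $\eta>0$. The first stage is $z_1=0$, $\xi_1=u_0$, $l_0=\frac12u_0^2$. For $i=1,\dots,m$, let
\begin{gather*}
z_{i+1}=Az_i+\eta\,b\,u_i+\xi_i^2\one,\qquad \xi_{i+1}=\xi_i,\\
l_i=\tfrac12z_i\T(I-A^2)z_i-\eta\,u_i\,b\T(I+A)z_i+\tfrac12u_i^2,\qquad l_N=\tfrac12|z_N|^2 .
\end{gather*}
For small $\eta$, the costs are convex, $M$ is positive definite on $\Tan$, and $w^*=0$, $\lambda^*=0$. The matrices $P_i$ and $K_i$ do not involve $\xi$. On the $z$-components and for $i\ge1$, the Riccati recursion gives
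\[
P_i=I+\bigO(\eta^2),\qquad W_i=1+\bigO(\eta^2),\qquad K_i=\eta\,b\T+\bigO(\eta^3).
\]

Take $e=Zv$ with $v=(1,0,\dots,0)$, so that $z_i=0$ and $\xi_i=1$. For both Hessians, $J$, $\nu$, $g$ and all $g_i$ vanish, and $d_i=(\one,0)$ for $i\ge1$. Hence $\max_\eps\|q_L^\eps\|=\|Y_L\|_\pm$. Row and column $0$ of $Y_L$ vanish, and we drop them. Let $h(t)=b\T A^t\one$. As $\eta\to0$, \eqref{eq:column} shows that $Y_\sss/\eta$ converges to the $m\times m$ matrix $T$ with
\[
T_{ji}=h(i-j)\ \text{ for } j\le i,\qquad T_{ji}=-h(j-i-1)\ \text{ for } j>i,
\]
and that $Y_\ddp/\eta$ converges to its upper part $U$. Since $\|U\|_\pm\ge\one\T U\one/\sqrt m$ and $\|T\|_\pm\le\sqrt m\,\|T\|_2$,
\begin{equation}\label{eq:ratio}
\gamma_\sss^*\ge\frac{\one\T U\one}{m\,\|T\|_2}.
\end{equation}

(i) Take $n=m$ and distinct $a_k$. Solving a Vandermonde system for $b$, we can prescribe $h(0),\dots,h(m-1)$ as in \eqref{eq:O} with $m$ in place of $N$. Then $T$ is orthogonal. Since $h(t)=h(m-1-t)$,
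\[
\one\T U\one=\sum_{t=0}^{m-1}(m-t)h(t)=\frac{m+1}2\,\rho_m ,
\]
and \eqref{eq:ratio} gives the claim.

(ii) We use well-separated poles, as in the standard examples for the Hankel norm bound. Let $a_k=(1-\alpha_k)/(1+\alpha_k)$ and $b_k=1-a_k$, with $0<\alpha_k\le1$. Then
\begin{equation}\label{eq:dc}
\frac{\one\T U\one}m=\sum_{k=1}^n\frac1m\sum_{r=1}^m(1-a_k^r)\ \ge\ n-\sum_{k=1}^n\frac1{2m\alpha_k}.
\end{equation}
The Toeplitz matrix $T$ has the symbol $\sum_{t\ge0}h(t)(\mathrm e^{\iu t\theta}-\mathrm e^{-\iu(t+1)\theta})$. With $\sigma=|\sin(\theta/2)|$, its modulus is
\[
\sum_k\frac{2\alpha_k\sigma}{\alpha_k^2+\sigma^2-\alpha_k^2\sigma^2}\ \le\ 2\sum_k\min\Big\{\frac{\alpha_k}\sigma,\frac\sigma{\alpha_k}\Big\}.
\]
Choose $\alpha_k=4^{1-k}$. The last sum is at most $\frac43(r+\frac1{4r})$ for some $r\in[\frac14,1]$, and hence at most $\frac53$. So $\|T\|_2\le\frac{10}3$. As $4^{n-1}\le m$, the right-hand side of \eqref{eq:dc} is at least $n-\frac23$. Now apply \eqref{eq:ratio}.

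(iii) Take $n=n_x-1$ and $\alpha_k=\vartheta^k$ with $\vartheta$ small. The infinite Hankel matrix $[h(i+j)]_{i,j\ge0}$ equals $\sum_k(1+a_k)^{-1}\varphi_k\varphi_k\T$, where $\varphi_k=\sqrt{1-a_k^2}\,(a_k^i)_{i\ge0}$. These unit vectors have the inner products $2\sqrt{\alpha_k\alpha_l}/(\alpha_k+\alpha_l)$, so the norm $\beta$ of the Hankel matrix tends to $\frac12$ as $\vartheta\to0$.

By Nehari's theorem \cite{Nehari}, the numbers $h(t)$, $t\ge0$, are the Fourier coefficients of nonnegative index of a function bounded by $\beta$. Its remaining coefficients can be taken real. Hence there is a strictly lower triangular $\Lambda$ with $\|U+\Lambda\|_2\le\beta$.

At stage $j$, a sweep can recover each earlier disturbance $d_i=x_{i+1}-A_ix_i-B_iu_i$ linearly from the state deviations. We may therefore choose $L$ such that $u_j=K_jx_j+\eta W_j^{-1/2}\sum_{1\le i<j}\Lambda_{ji}(d_i)_1$, where $(d_i)_1$ is the first component. Then $Y_L/\eta\to U+\Lambda$, and $\gamma^*\ge\one\T U\one/(m\beta)$. Use \eqref{eq:dc}, and let first $m\to\infty$ and then $\vartheta\to0$.

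It remains to consider the contraction constants. Write a general unit vector as $v=(v_0,v')$. For GGN, $q_L^\eps(Zv)$ is $v_0^2$ times the vector above, so $c_L=\|Y_L\|_\pm$. For the Newton methods, including exact Hessian DDP, the cubic form \eqref{eq:cubic} is $v_0^2\,(v')\T Y_L\eps$, so $\tilde c_L=\frac2{\sqrt3}\|Y_L\|_\pm$. In both cases the ratios are unchanged. The last sentence of the theorem follows from (i), (ii) and Theorem~\ref{thm:worst}.
\end{proof}

\subsection{Limits of the Comparison}\label{sec:single}

Theorem~\ref{thm:worst} has no converse. Let $N=2$, $x_1=u_0^2$, $x_2=0$ and $V=\frac12u_0^2+\frac12(u_1-x_1)^2$, and start from a feasible point with first control $\bar u_0$. With the GGN Hessian, the QP of variant $\eps$ gives $\hat u_0=0$, $\hat u_1=\hat x_1=-\eps_0\bar u_0^2$ and $K_1=1$. DDP reaches the solution in one step for every $\eps$, while single shooting is left with the error $u_1=-\eps_0\bar u_0^2$.

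The maximum over the signs cannot be omitted either. In the proof of Theorem~\ref{thm:lower}, take $m=n=2$, $h(0)=1$ and $h(1)=-1$. Then $T\one=0$ and $|U\one|=1$. For $\eps=\one$, we obtain $\|q_\sss^\eps\|=o(\eta)$ and $\|q_\ddp^\eps\|=\eta+o(\eta)$.

\section{Conclusions and Outlook}

The second-order term of DDP arises from that of any other forward sweep by a triangular truncation. As a consequence, DDP is optimal on average over the curvature signs. In the worst case, it loses at most a factor of order $\min\{n_x,\log N\}$, and single shooting can be better by this much. The leading constant of the dependence on the horizon is $1/\pi$. For the dependence on the state dimension, we have only located the leading constant between $2$ and $\sqrt{2\pi}\approx2.51$, and its value remains open.

\end{document}
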